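\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\e}{\mathbf e}
\newcommand{\I}{\mathbf I}
\newcommand{\Kr}{\mathcal K}
\newcommand{\Pp}{\mathbb P}

\title{Admissible GMRES residual norms and harmonic Ritz values for bounded operators with prescribed spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For matrices, any nonincreasing GMRES convergence curve is possible with any nonzero eigenvalues. We find the counterpart of this theorem for bounded invertible operators on a complex Hilbert space. A positive nonincreasing curve is generated by an operator whose spectrum has a given polynomial hull if and only if its worst mean reduction factor over long runs of steps is at most the asymptotic convergence factor of that hull. The spectrum itself can be prescribed, except possibly when the two factors are equal and the spectrum has holes but does not surround the origin. An example shows that this exception is needed. In particular, all curves are possible exactly for the spectra that surround the origin. For spectra without holes and curves whose one-step reduction factors converge, we also characterize the possible limit distributions of the harmonic Ritz values.
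\end{abstract}

\section{Introduction}
The GMRES method \cite{SS} is a standard solver for non-Hermitian linear systems, and its convergence cannot be read from the eigenvalues. Greenbaum, Pt\'ak, and Strako\v{s} \cite{GPS} constructed systems with any nonincreasing residual norms and any nonzero eigenvalues, and Arioli, Pt\'ak, and Strako\v{s} \cite{APS} described all such systems. Duintjer Tebbens and Meurant \cite{DM} added the Ritz values to the data that can be prescribed. Du \cite{Du} and Du, Duintjer Tebbens, and Meurant \cite{DDM} did so for the harmonic Ritz values. There are versions for restarted \cite{VL}, block \cite{KS}, and weighted GMRES \cite{MS}, and Chen and Soodhalter \cite{CS} recently studied the restrictions caused by Toeplitz structure. All these results concern finitely many steps.

For a bounded operator $\A$ on a Hilbert space, the spectrum does matter. The residuals satisfy $\limsup\|\m r_k\|^{1/k}\le\gamma(\sigma(\A))$, where
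\begin{equation}\label{gamma}
\gamma(K):=\inf\Big\{\max_{z\in K}|p(z)|^{1/m}:\ m\ge1,\ \deg p\le m,\ p(0)=1\Big\}
\end{equation}
is the asymptotic convergence factor; see Nevanlinna \cite[Chapter 3]{Nev}. Moret \cite{Moret} and Blechta \cite{Blechta} proved bounds for compact perturbations, and Gasparo, Papini, and Pasquali \cite{GPP} extended several finite-dimensional results to algebraic operators. Blechta \cite[footnote 3]{Blechta} points out that the relation between the finite- and infinite-dimensional situations is not well established. To our knowledge, it has not been determined which curves are compatible with a given spectrum.

In this paper we show that the answer is governed by the number
\begin{equation}\label{beta}
\beta(f):=\lim_{m\to\infty}\ \sup_{k\ge0}\Big(\frac{f_{k+m}}{f_k}\Big)^{1/m}
\end{equation}
attached to a curve $1=f_0\ge f_1\ge\cdots>0$. Let $K\subset\C\setminus\{0\}$ be compact and nonempty. Our main result, Theorem \ref{main}, says that GMRES generates $f$ for some invertible operator whose spectrum has the same polynomial hull as $K$ if and only if
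\[
\beta(f)\le\gamma(K).
\]
The spectrum can be taken equal to $K$ if the inequality is strict, if $\C\setminus K$ is connected, or if $K$ surrounds the origin. In the remaining borderline case the inequality is not always sufficient (Proposition \ref{circle}), and we do not give a criterion there.

Thus the theorem of \cite{GPS} survives in Hilbert space exactly for the spectra that surround the origin. The classical bound on $\limsup f_k^{1/k}$ does not decide the question: a superlinearly convergent curve with arbitrarily long plateaus has $\beta(f)=1$, and so it requires such a spectrum. If $\C\setminus K$ is connected or $K$ surrounds the origin, our criterion also tells when the matrices of \cite{GPS} can be chosen with eigenvalues in $K$ and with resolvent bounds outside $K$ that do not depend on their order (Corollary \ref{matrices}).

We also obtain a counterpart of \cite{Du,DDM}. Let $\C\setminus K$ be connected and $f_{k+1}/f_k\to\beta$. Then a probability measure $\nu$ is the limit distribution of the harmonic Ritz values, for some operator with spectrum $K$ and curve $f$, if and only if $\nu$ is supported on $K$ and
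\[
\int\log|1-w/t|\,d\nu(t)\ge\log\beta\qquad\text{for all }w\in\C\setminus K.
\]
Any admissible harmonic Ritz values can in addition be prescribed for finitely many initial steps (Theorem \ref{distribution}).

Section 2 contains the necessary conditions and two tools. Section 3 treats the harmonic Ritz values, and section 4 the residual norms.

We use the following notation. All Hilbert spaces are complex, and $\Pp_k$ is the space of polynomials of degree at most $k$. The letter $K$ always denotes a nonempty compact subset of $\C\setminus\{0\}$. The unbounded component of $\C\setminus K$ is $\Omega$, and $\widehat K:=\C\setminus\Omega$ is the polynomial hull. We say that $K$ \emph{surrounds the origin} if $0\in\widehat K$. The coordinate vectors of $\ell^2$ are $\e_1,\e_2,\ldots$. Constants $C$ may change from line to line, and $\log0=-\infty$.

\section{Preliminaries}
A \emph{pair} $\{\A,\bb\}$ consists of a bounded invertible operator on a Hilbert space and a nonzero vector. With zero initial guess, the GMRES residual $\m r_k$ is the component of $\bb$ orthogonal to $\A\Kr_k$, where $\Kr_k:=\operatorname{span}\{\bb,\ldots,\A^{k-1}\bb\}$. Hence
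\[
\|\m r_k\|=\min\{\|p(\A)\bb\|:\ p\in\Pp_k,\ p(0)=1\}.
\]
A \emph{curve} is an infinite sequence $1=f_0\ge f_1\ge\cdots$ of positive numbers. We write
\[
s_k:=f_k/f_{k-1},\qquad \delta_k:=(f_{k-1}^2-f_k^2)^{1/2}.
\]
The sequence $\sup_kf_{k+m}/f_k$ is submultiplicative in $m$, so the limit \eqref{beta} exists and equals the infimum over $m$.

The pair \emph{generates} $f$ if $\|\m r_k\|=f_k$ for all $k$. The vectors $\A^k\bb$ are then linearly independent, and $\m r_k=p_k(\A)\bb$ for a unique polynomial
\[
p_k(z)=\prod_{j=1}^k\big(1-z/\theta_j^{(k)}\big).
\]
The entries of $\Theta^{(k)}=(\theta_1^{(k)},\ldots,\theta_k^{(k)})$, taken in any order and possibly infinite, are the harmonic Ritz values at step $k$ \cite{Du,DDM}. Their \emph{limit distribution}, if it exists, is the weak limit on the Riemann sphere of the measures $\nu_k$ that give mass $1/k$ to each entry.

For a probability measure $\nu$ on $K$ put
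\[
u_\nu(w):=\int\log|1-w/t|\,d\nu(t).
\]
This function is harmonic on $\C\setminus K$. We need some classical facts \cite{Nev,Ransford}. The number $\gamma(K)\le1$ depends only on $\widehat K$, and equals $1$ exactly when $K$ surrounds the origin. It is positive exactly when $K$ has positive logarithmic capacity. In that case the equilibrium measure $\mu_K$ satisfies
\begin{equation}\label{green}
u_{\mu_K}=g+\log\gamma(K)\qquad\text{on }\C\setminus K,
\end{equation}
where $g>0$ on $\Omega$ is the Green function with pole at infinity, and $g=0$ on the bounded components of $\C\setminus K$.

We begin with the necessary conditions. The first is the argument behind the classical bound, applied at every step.

\begin{proposition}\label{necessary}
If $\{\A,\bb\}$ generates $f$, then $\beta(f)\le\gamma(\sigma(\A))$.
\end{proposition}
\begin{proof}
For $p\in\Pp_m$ with $p(0)=1$, minimality gives
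\begin{equation}\label{window}
f_{k+lm}\le\|p(\A)^l\|\,f_k\qquad(k\ge0,\ l\ge1).
\end{equation}
Hence $\beta(f)^m\le\|p(\A)^l\|^{1/l}$, which tends to $\max_{\sigma(\A)}|p|$ as $l\to\infty$.
\end{proof}

Part (a) of the next proposition adapts an argument of Widom \cite{Widom} for the zeros of orthogonal polynomials; see \cite{Beck} for related results on complex Jacobi matrices.

\begin{proposition}\label{zeros}
Let $\{\A,\bb\}$ generate $f$, and suppose that $K=\sigma(\A)$ does not surround the origin.
\begin{itemize}
\item[\rm(a)] The harmonic Ritz values avoid a fixed disk around $0$. For every open set $U\supset\widehat K$, the number of entries of $\Theta^{(k)}$ outside $U$ is bounded in $k$.
\item[\rm(b)] For every $w\in\Omega$ and $\eta>0$ there is a constant $C$ such that
\[
f_k\le C\max_{|z-w|\le\eta}|p_k(z)|\qquad\text{for all }k.
\]
\end{itemize}
\end{proposition}
\begin{proof}
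Let $w\in\Omega\cup\{\infty\}$, $w\ne0$. Runge's theorem on $\widehat K\cup\{0\}$ gives a rational function with its only pole at $w$, with value $1$ at $0$, and with modulus less than $1$ on $K$. By the spectral radius formula, a suitable power $\varphi$ of it satisfies
\[
\varphi(z)=\frac{q(z)}{(1-z/w)^m},\qquad q\in\Pp_m,\qquad q(0)=1,\qquad\|\varphi(\A)\|\le\tfrac12.
\]

(a) By continuity, $\|q(\A)\prod_{i=1}^m(\I-\A/\theta_i)^{-1}\|<1$ whenever all $\theta_i$ lie in a certain neighborhood of $w$. If $m$ entries of $\Theta^{(k)}$ lay there, replacing the corresponding factors of $p_k$ by $q$ would give a smaller residual. So this neighborhood contains fewer than $m$ entries. Similarly, $\|(\I-\A/\theta)^{-1}\|<1$ for small $\theta\ne0$, so a disk around $0$ contains none. Finitely many of these neighborhoods cover the complement of $U$ in the sphere.

(b) The case $w=0$ is trivial. Otherwise we may assume $\eta<|w|$ and $k\ge m$. Let $t_k\in\Pp_{m-1}$ be the Taylor polynomial of $p_k(z)/z$ at $w$. Then $\varphi\cdot(p_k-zt_k)$ belongs to $\Pp_k$ and has value $1$ at $0$. Therefore
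\[
f_k\le\tfrac12\big(f_k+\|\A t_k(\A)\|\big).
\]
Cauchy's estimates bound the $m$ Taylor coefficients by $C\max_{|z-w|\le\eta}|p_k(z)|$, and the claim follows.
\end{proof}

Our constructions use points $z_1,z_2,\ldots\in K$ and the polynomials
\[
\omega_k(z):=\prod_{l=1}^k(1-z/z_l),\qquad\omega_0:=1.
\]
The points must follow a given measure on every run of consecutive blocks of indices, with an error that does not depend on the lengths of the blocks. We select them by the rounding method of Beck and Fiala \cite{BF}.

\begin{proposition}\label{nodes}
Let $\nu$ be a probability measure on $K$, and let $0=k_0<k_1<\cdots$ be a finite or infinite sequence of integers. There are points $z_l\in K$ such that, for every compact $E\subset\C\setminus K$,
\begin{equation}\label{disc}
\left|\log\Big|\frac{\omega_{k_j}(w)}{\omega_{k_i}(w)}\Big|-(k_j-k_i)u_\nu(w)\right|\le C_E\big(1+\log(j-i)\big)^3
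\end{equation}
for all $w\in E$ and $i<j$. The constant $C_E$ depends only on $K$ and $E$. If $k_j=j$ for all $j\ge0$, the normalized counting measures of $z_1,\ldots,z_k$ converge weakly to $\nu$.
\end{proposition}
\begin{proof}
Fix a square that contains $K$ in its interior. Let $\phi_1,\phi_2,\ldots$ be the sines and cosines of its Fourier system, ordered by increasing frequency, so that $|\phi_n|\le1$. For $s\ge0$, call the index intervals $(k_{a2^s},k_{(a+1)2^s}]$, $a\ge0$, the intervals of level $s$. Put $N_{n,s}:=4n^2(s+1)^2$ and note that $\sum_{n,s}1/N_{n,s}<1$. We claim that the points can be chosen with
\begin{equation}\label{dyadic}
\Big|\sum_{l\in J}\phi_n(z_l)-|J|\int\phi_n\,d\nu\Big|\le2N_{n,s}
\end{equation}
for all $n$ and $s$ and all intervals $J$ of level $s$. By compactness of $K$ and a diagonal argument, it suffices to treat a finite sequence $(k_j)$.

Attach a probability measure $\mu_l$ on $K$ to each index $l$, starting with $\mu_l=\nu$. Call $l$ \emph{free} if $\mu_l$ is not a point mass. Call $(n,s,J)$ \emph{active} if $J$ has level $s$ and contains more than $N_{n,s}$ free indices. We maintain the equations
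\begin{equation}\label{balance}
\sum_{l\in J}\int\phi_n\,d\mu_l=|J|\int\phi_n\,d\nu
\end{equation}
for the active triples. If there are $F\ge1$ free indices, the number of active triples is at most $\sum_{n,s}F/N_{n,s}<F$.

Consider all tuples of probability measures that agree with the current tuple at the nonfree indices and satisfy \eqref{balance} for the currently active triples. They form a nonempty, convex, weak-$*$ compact set. Replace the current tuple by an extreme point of this set. Then at least one free index ceases to be free. Otherwise, for each free $l$ there would be a signed measure $\xi_l\ne0$ such that $\mu_l\pm\xi_l$ are probability measures. Since there are fewer than $F$ equations, a nonzero choice of $c_l\in[-1,1]$ would keep both tuples $(\mu_l\pm c_l\xi_l)$ in the set, contrary to extremality.

After finitely many replacements each $\mu_l$ is a point mass, at a point $z_l$. At the first stage at which a triple is inactive, \eqref{balance} still holds for it, and at most $N_{n,s}$ of its measures change afterwards. This proves \eqref{dyadic}.

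Now let $h$ be a real function on the plane with bounded continuous derivatives up to order eight. Multiply it by a fixed cutoff that equals $1$ near $K$ and is supported inside the square. Fourier expansion gives $h=\sum a_n\phi_n$ on $K$, with $|a_n|\le C\|h\|_{C^8}n^{-4}$. The interval $(k_i,k_j]$ is a disjoint union of at most two intervals of each level $s\le\log_2(j-i)$. Hence
\[
\Big|\sum_{k_i<l\le k_j}h(z_l)-(k_j-k_i)\int h\,d\nu\Big|\le C\|h\|_{C^8}\big(1+\log(j-i)\big)^3.
\]
This gives the weak convergence. For \eqref{disc}, take $h(t)=\chi(t)\log|1-w/t|$, where the cutoff $\chi$ equals $1$ near $K$ and vanishes near $E\cup\{0\}$.
\end{proof}

The second tool turns a curve attained up to a constant factor into one attained exactly. For matrices, changing the curve by changing the inner product was studied in \cite{MS}. We need the change to be bounded, and we use the triangular interpolation lemma of Lance \cite{Lance}, with a short proof included.

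\begin{proposition}\label{renorm}
Let $\{\m T,\bb\}$ be a pair whose Krylov space has dimension $n\le\infty$. Let $(f_k)_{0\le k<n}$ be positive and nonincreasing, and suppose that $f_k/M\le\|\m r_k\|\le Mf_k$ for $k<n$. Then there is an invertible operator $\m S$ such that $\{\m S\m T\m S^{-1},\m S\bb\}$ has residual norms $f_k$ for $k<n$. The norms of $\m S$ and $\m S^{-1}$ are bounded in terms of $M$ alone.
\end{proposition}
\begin{proof}
For a row $a=(a_k)_{0\le k<n}$ write $|a|_k:=(\sum_{l\le k}|a_l|^2)^{1/2}$. Suppose that $a_0\ne0$ and that a second row $d$ satisfies $|d|_k\le\eta|a|_k$ for all $k$. The upper triangular matrix $\m X$ with entries $\overline{a_l}d_k/|a|_k^2$, $l\le k$, satisfies
\begin{equation}\label{lance}
a\m X=d,\qquad\|\m X\|\le8\eta.
\end{equation}
To see the bound, group the indices into the sets $\{k:2^i\le|a|_k<2^{i+1}\}$. The $(i,j)$ block of $\m X$ vanishes for $i>j$. For $i\le j$ its Frobenius norm is at most $2^{i+1}\eta2^{j+1}4^{-j}=4\eta2^{i-j}$. Now sum over the block diagonals.

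Let $\m v_k=\pi_k(\m T)\bb$, $\deg\pi_k=k$, be the orthonormal Arnoldi vectors, with phases chosen so that $x_k:=\pi_k(0)\ge0$. If $p(\m T)\bb=\sum_{l\le k}c_l\m v_l$ with $p\in\Pp_k$, then $p(0)=x\m c$. Hence $\|\m r_k\|=1/|x|_k$. Let $y$ be the nonnegative row with $|y|_k=1/f_k$, and put $a(t):=(1-t)x+ty$ for $0\le t\le1$. Since all entries are nonnegative,
\[
|a(t)|_k\ge\frac{|y|_k}{2M},\qquad|y-x|_k\le2M|y|_k\le4M^2|a(t)|_k.
\]
Let $N=\lceil64M^2\rceil$. By \eqref{lance} there are upper triangular matrices $\m X_i$ with $\|\m X_i\|\le1/2$ and $a(\frac{i-1}N)(\I+\m X_i)=a(\frac iN)$ for $i=1,\ldots,N$. The product $\m U:=(\I+\m X_1)\cdots(\I+\m X_N)$ satisfies $x\m U=y$. Both $\m U$ and $\m U^{-1}$ are upper triangular and have norm at most $2^N$.

Let $\m S$ act as $\m U^{-1}$ in the basis $(\m v_k)$, and as the identity on the orthogonal complement. The new residual norm at step $k$ is the minimum of $\|\m U^{-1}\m c\|$ over all $\m c$ supported in $\{0,\ldots,k\}$ with $x\m c=1$. Substituting $\m c=\m U\m c'$ shows that it equals $1/|y|_k=f_k$.
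\end{proof}

\section{Harmonic Ritz values for prescribed residual norms and spectrum}
We call a sequence $z_1,z_2,\ldots\in K$ \emph{admissible for $f$ and $K$} if, for every compact $E\subset\C\setminus K$, there are $C>0$ and $0<\lambda<1$ with
\begin{equation}\label{adm}
\frac{f_{k+m}}{f_k}\le C\lambda^m\Big|\frac{\omega_{k+m}(w)}{\omega_k(w)}\Big|\qquad(w\in E,\ k,m\ge0).
\end{equation}
Taking $w=0$ shows that this forces $\beta(f)<1$. In the following construction the right-hand side is the one used in \cite{GPS}, but a bidiagonal matrix takes the place of the companion matrix.

\begin{theorem}\label{nested}
Let $(z_k)$ be admissible for $f$ and $K$, and let $\beta(f)<\tau<1$. There are a pair $\{\A,\bb\}$ and an integer $L$ such that
\begin{itemize}
\item[\rm(i)] $\sigma(\A)=K$ and the pair generates $f$;
\item[\rm(ii)] $\Theta^{(k)}=(z_1,\ldots,z_k)$ at every step with $s_k\le\tau$;
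\item[\rm(iii)] $\Theta^{(k)}$ contains $z_1,\ldots,z_{k-L}$, with multiplicities, at every step $k>L$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to achieve $\sigma(\A)\subset K$. We can then add, as a direct summand on which the right-hand side vanishes, a diagonal operator whose entries are dense in $K$.

Define a bounded operator on $\ell^2$ by
\[
\m B\e_k:=z_k\e_k-z_{k+1}s_k\e_{k+1}.
\]
For $w\notin K$, the formal inverse of the lower triangular matrix $\m B-w\I$ has the $(k+m,k)$ entry
\begin{equation}\label{entries}
\frac1{z_k-w}\,\frac{f_{k+m-1}}{f_{k-1}}\,\frac{\omega_k(w)}{\omega_{k+m}(w)},\qquad m\ge0.
\end{equation}
For $w$ in a compact set $E\subset\C\setminus K$, the factors $|1-w/z_l|$ are bounded above and away from zero. By \eqref{adm}, the entries \eqref{entries} are therefore at most $C\lambda^m$ in modulus. Summing over the diagonals shows that the inverse is bounded. Thus $\sigma(\m B)\subset K$.

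Since $\beta(f)<1$, the vectors $\m c_k:=\sum_{l>k}f_{l-1}\e_l$ belong to $\ell^2$. The sum for $\m B\m c_k$ telescopes to $z_{k+1}f_k\e_{k+1}$, so $(\I-\m B/z_{k+1})\m c_k=\m c_{k+1}$. Hence
\begin{equation}\label{newton}
\m c_k=\omega_k(\m B)\m c_0,\qquad\e_l=\frac{\m B\,\omega_{l-1}(\m B)\m c_0}{z_lf_{l-1}}.
\end{equation}
In particular, $\m B\m c_0,\ldots,\m B^k\m c_0$ span the same space as $\e_1,\ldots,\e_k$.

Let $k_1<k_2<\cdots$ be the steps with $s_k\le\tau$, and put $k_0=0$. Choose $L$ with $\sup_kf_{k+L}/f_k\le\tau^L$. Then $k_{j+1}-k_j\le L$. Define $\m Y\e_k:=\e_k$ if $k$ is not one of the $k_j$, and
\[
\m Y\e_k:=\frac1{\delta_k}\Big(f_{k-1}\e_k+\sum_{k_j<l<k}(f_{l-1}-\delta_l)\e_l\Big)\qquad\text{if }k=k_{j+1}.
\]
For $k=k_{j+1}$ we have
\[
f_{k-1}\ge\delta_k\ge(1-\tau^2)^{1/2}f_{k-1}\ge(1-\tau^2)^{1/2}\tau^{L-1}f_{k_j}.
\]
So $\m Y$ is block diagonal, with upper triangular blocks of order at most $L$. Its entries are bounded and its diagonal entries are at least $1$. Hence $\|\m Y\|$ and $\|\m Y^{-1}\|$ are bounded in terms of $\tau$ and $L$.

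Put $\A:=\m Y^{-1}\m B\m Y$ and $\bb:=\sum_l\delta_l\e_l$. Block by block, $\m Y\bb=\m c_0$. It follows that $\A\Kr_k=\operatorname{span}\{\e_1,\ldots,\e_k\}$. Thus $\m r_k=\sum_{l>k}\delta_l\e_l$, which has norm $f_k$ because $f_l\to0$. For $k_j\le k<k_{j+1}$ we have $\m Y\m r_k=\m c_{k_j}-\sum_{k_j<l\le k}\delta_l\e_l$, and \eqref{newton} gives
\[
p_k(z)=\omega_{k_j}(z)-\sum_{k_j<l\le k}\frac{\delta_l}{z_lf_{l-1}}\,z\,\omega_{l-1}(z).
\]
This polynomial is divisible by $\omega_{k_j}$ and equals it for $k=k_j$, which proves (ii) and (iii).
\end{proof}

The next proposition supplies admissible sequences.

\begin{proposition}\label{exists}
Let $\nu$ be a probability measure on $K$ with $u_\nu>\log\beta(f)$ on $\C\setminus K$. Then the sequence of Proposition~\ref{nodes}, with $k_j=j$, is admissible for $f$ and $K$.
\end{proposition}
\begin{proof}
Given $E$, choose $\beta'$ with $\beta(f)<\beta'<\beta'':=\min_E\exp u_\nu$. By \eqref{beta} and \eqref{disc},
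\[
\frac{f_{k+m}}{f_k}\le C(\beta')^m,\qquad
\Big|\frac{\omega_{k+m}(w)}{\omega_k(w)}\Big|\ge(\beta'')^m\exp\big(-C_E(1+\log m)^3\big)
\]
for $m\ge1$ and $w\in E$. So \eqref{adm} holds with any $\lambda\in(\beta'/\beta'',1)$.
\end{proof}

As in \cite{Du,DDM}, finitely many tuples $\Theta^{(1)},\ldots,\Theta^{(N)}$ are \emph{admissible for $f$} if $\Theta^{(k)}$ consists of $k$ finite nonzero numbers when $f_k<f_{k-1}$, and of $\Theta^{(k-1)}$ and one entry $\infty$ when $f_k=f_{k-1}$. The hypothesis on $f$ in the next theorem holds whenever $s_k$ converges.

\begin{theorem}\label{distribution}
Let $\C\setminus K$ be connected, and let $f$ be a curve with $\limsup f_k^{1/k}=\beta(f)$. For a probability measure $\nu$ on the Riemann sphere, the following are equivalent.
\begin{itemize}
\item[\rm(i)] Some pair with $\sigma(\A)=K$ generates $f$ and has harmonic Ritz values with limit distribution $\nu$.
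\item[\rm(ii)] The measure $\nu$ is supported on $K$, and $u_\nu\ge\log\beta(f)$ on $\C\setminus K$.
\end{itemize}
When they hold, the pair can be chosen to have, in addition, any harmonic Ritz values admissible for $f$ in any finite number of initial steps.
\end{theorem}
\begin{proof}
Assume (i). Since $\widehat K=K$, Proposition \ref{zeros}(a) shows that $\nu$ is supported on $K$. For $w\notin K$ and $\eta>0$, part (b) gives
\[
\frac{\log f_k}k\le\frac{\log C}k+\int\log\Big(\Big|1-\frac wt\Big|+\frac\eta{|t|}\Big)\,d\nu_k(t).
\]
The integrand is continuous on the sphere minus the origin, and all $\nu_k$ vanish on a fixed disk around the origin. Letting $k\to\infty$ and then $\eta\to0$ gives (ii).

Assume (ii). The function $u_\nu$ is harmonic and nonconstant on the connected set $\C\setminus K$. By the minimum principle, $u_\nu>\log\beta(f)$ there. Propositions \ref{nodes} and \ref{exists} give an admissible sequence whose counting measures tend to $\nu$. Theorem \ref{nested} then gives (i), since changing $L$ entries of each tuple does not affect the limit.

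For the last assertion, note that $f_k\to0$. Choose $N$ beyond the prescribed steps with $f_N<f_{N-1}$, and extend the prescribed tuples admissibly to step $N-1$. Let $\tilde p_0=1,\tilde p_1,\ldots,\tilde p_{N-1}$ be the corresponding polynomials. Put $\tilde p_N:=p_N$, which has degree $N$. For $1\le k\le N$ define
\[
\m y_k:=(\tilde p_{k-1}-\tilde p_k)(\A)\bb/\delta_k\quad\text{if }\delta_k>0,\qquad\m y_k:=\A^k\bb\quad\text{if }\delta_k=0.
\]
By comparing degrees, $\m y_1,\ldots,\m y_k$ is a basis of $\A\Kr_k$. Also $\bb=\sum_{k\le N}\delta_k\m y_k+\m r_N$. Keep the inner product on $(\A\Kr_N)^\perp$, and declare the $\m y_k$ to be orthonormal and orthogonal to that space. The new norm is equivalent to the old one, so the spectrum is unchanged. For $k\le N$ the new residual is $\bb-\sum_{l\le k}\delta_l\m y_l=\tilde p_k(\A)\bb$, of norm $f_k$. The later residuals and their norms are unchanged.
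\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{distribution}, the harmonic Ritz values can concentrate at a point $t\in K$ exactly when $\beta(f)\le\operatorname{dist}(t,\C\setminus K)/|t|$. If $s_k\to0$, every probability measure on $K$ is a possible limit distribution.
\end{remark}

\section{Residual norms for a prescribed spectrum}
We can now state the main result.

\begin{theorem}\label{main}
Let $K\subset\C\setminus\{0\}$ be compact and nonempty, and let $f$ be a curve.
\begin{itemize}
\item[\rm(a)] The curve is generated by a pair with $\widehat{\sigma(\A)}=\widehat K$ if and only if $\beta(f)\le\gamma(K)$.
\item[\rm(b)] It is generated by a pair with $\sigma(\A)=K$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\beta(f)<\gamma(K)$;
\item[\rm(ii)] $\beta(f)=\gamma(K)$ and $\C\setminus K$ is connected;
\item[\rm(iii)] $K$ surrounds the origin, with no condition on $f$.
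\end{itemize}
\end{itemize}
In particular, all curves are possible with spectrum $K$ if and only if $K$ surrounds the origin.
\end{theorem}

Case (iii) includes curves with $\beta(f)=1$, for which no admissible sequence exists. For it we use a backward shift on a space of analytic functions, in the spirit of Rota's model \cite{Rota}. No regularity of $K$ is needed.

\begin{proof}
In cases (i) and (ii) there is a probability measure $\nu$ on $K$ with $u_\nu>\log\beta(f)$ on $\C\setminus K$. If $\beta(f)=0$, any measure will do. Otherwise $\gamma(K)>0$, and $\nu=\mu_K$ works by \eqref{green}. Proposition \ref{exists} and Theorem \ref{nested} settle these two cases.

Now let $K$ surround the origin. As before, it suffices to achieve $\sigma(\A)\subset K$. We first assume $f_k\to0$. For later use we also allow terminating sequences, with $f_{n-1}>0=f_n$.

\emph{Step 1: the right-hand side.} Put $k_0=0$, and let $k_{j+1}$ be the first $k$ with $f_k\le f_{k_j}/2$. In the terminating case, stop on reaching $n$. Apply Proposition \ref{nodes} to these indices and to $\nu=\mu_K$. On $D:=(\C\cup\{\infty\})\setminus K$ define vector-valued functions $F_i$, whose $j$th component is
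\[
(F_i)_j(w):=\begin{cases}0,&j\le i,\\ f_{k_{j-1}}\,\omega_{k_i}(w)/\omega_{k_j}(w),&j>i.\end{cases}
\]
Components for which $k_j$ is undefined are zero. Since $\gamma(K)=1$, \eqref{green} gives $u_\nu\ge0$. By \eqref{disc},
\[
\|F_i(w)\|_{\ell^2}^2\le f_{k_i}^2\sum_{m\ge1}4^{1-m}\exp\big(2C_E(1+\log m)^3\big)\qquad(w\in E)
\]
for every compact $E\subset\C\setminus K$, and the series converges. For $|w|\ge2\max_{t\in K}|t|$, the quotients $\omega_{k_i}/\omega_{k_j}$ have modulus at most $1$. Hence each $F_i$ is a holomorphic $\ell^2$-valued function on $D$ that vanishes at infinity. These local bounds also give a continuous function $\Lambda\ge1$ on $D$, depending only on $K$, such that
\begin{equation}\label{majorant}
\|F_i(w)\|_{\ell^2}\le f_{k_i}\Lambda(w)\qquad(w\in D).
\end{equation}

\emph{Step 2: the operator.} Let $\mathcal H$ be the space of holomorphic functions $F:D\to\ell^2$ with $F(\infty)=0$ and
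\[
\|F\|^2:=\int_D\|F(w)\|_{\ell^2}^2\,\Lambda(w)^{-2}\,da(w)<\infty,
\]
where $a$ is the area measure on the sphere, normalized to total mass $1$. By the mean value inequality, $\|F(w)\|_{\ell^2}\le C\|F\|$ on each compact subset of $D$. So $\mathcal H$ is a Hilbert space. Let $C_0$ be such a constant for the point $0$. For $\zeta\in\C\setminus K$ define
\[
(\m TF)(w):=wF(w)-\lim_{v\to\infty}vF(v),\qquad
(\m R_\zeta F)(w):=\frac{F(w)-F(\zeta)}{w-\zeta}.
\]
Both operators are bounded on $\mathcal H$. Indeed, take a small closed disk in $D$ around $\infty$ or $\zeta$, respectively. Outside it, the new function is bounded pointwise by $C(\|F(w)\|_{\ell^2}+\|F\|)$. Inside it, the new function is bounded by $C\|F\|$, by the maximum principle. The weight has finite mass, so boundedness follows. Direct substitution gives $(\m T-\zeta\I)\m R_\zeta=\m R_\zeta(\m T-\zeta\I)=\I$. Hence $\sigma(\m T)\subset K$.

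\emph{Step 3: the residual norms.} Take $\bb:=F_0$. On a rational component, $p(\m T)$ multiplies by $p$ and discards the polynomial part. Therefore $\omega_{k_i}(\m T)\bb=F_i$. Let $k_i\le k<k_{i+1}$. By \eqref{majorant},
\[
\|\m r_k\|\le\|F_i\|\le f_{k_i}\le2f_k.
\]
Conversely, let $p\in\Pp_k$ with $p(0)=1$. Since $k<k_{i+1}$, component $i+1$ of $p(\m T)\bb$ is $f_{k_i}p/\omega_{k_{i+1}}$. Its value at $0$ is $f_{k_i}\ge f_k$. Thus
\begin{equation}\label{twosided}
f_k/C_0\le\|\m r_k\|\le2f_k.
\end{equation}
Proposition \ref{renorm} now gives a similar pair with exactly the residual norms $f_k$.

It remains to treat $\lim f_k>0$. Let $\bb\in\mathcal H$ equal $\e_1$ on the component of $D$ that contains $0$, and vanish elsewhere. That component is bounded, so $(p(\m T)\bb)(w)=p(w)\bb(w)$. Hence $1/C_0\le\|\m r_k\|\le1$ for all $k$, and Proposition \ref{renorm} applies again. This proves (b).

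The necessity in (a) is Proposition \ref{necessary}. For the sufficiency, use (iii) if $K$ surrounds the origin. Otherwise apply (i) or (ii) to $\widehat K$. The final assertion follows from (iii) and from the constant curve, which requires $\gamma(K)=1$.
\end{proof}

The connectedness assumption in case (ii) cannot be dropped. The circle $|z-2|=1$ and the disk that it bounds both have $\gamma=1/2$, but they do not admit the same curves.

\begin{proposition}\label{circle}
There is a curve with $\beta(f)=1/2$ that is not generated by any pair whose spectrum is the circle $K=\{z:|z-2|=1\}$.
\end{proposition}
\begin{proof}
Put $n_j=j(j+1)/2$ and $J_j=\{n_{j-1}+1,\ldots,n_j\}$. Define $f$ by
\[
s_k=\tfrac12(1+j^{-1/2})\quad(k\in J_j,\ k<n_j),\qquad s_{n_j}=\varepsilon_j:=2^{-jn_{j+1}}.
\]
Then $\beta(f)=1/2$, because $\limsup s_k=1/2$ and $s_k\ge1/2$ on arbitrarily long runs. Suppose that $\{\A,\bb\}$ generates $f$ and $\sigma(\A)=K$. Put $\alpha=\|\A\|$.

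Let $\A\m V=\m V\m H$ be the Arnoldi relation. Write $\m H=\m Q\m R$, where $\m Q$ is upper Hessenberg with orthonormal columns and $\m R$ is upper triangular with positive diagonal. The diagonal blocks of $\m R$ have norm at most $\alpha$, and their inverses have norm at most $\|\A^{-1}\|$. It is known that $|q_{k+1,k}|=s_k$; see \cite[section 2]{Du} and \cite[Lemma 6]{Moret}. Thus $|h_{k+1,k}|=s_kr_{kk}$.

Let $\m H^{(j)}$ be the leading section of $\m H$ of order $n_j$, and let $\m N_j:=\m H[J_j,J_j]$. Deleting one entry of modulus at most $\alpha\varepsilon_j$ makes $\m H^{(j+1)}$ block upper triangular, with diagonal blocks $\m H^{(j)}$ and $\m N_{j+1}$. If $\lambda$ is an eigenvalue of either block, it follows that
\[
|\det(\m H^{(j+1)}-\lambda\I)|\le\alpha\varepsilon_j(2\alpha)^{n_{j+1}-1}\le(2^{1-j}\alpha)^{n_{j+1}}.
\]
So $\m H^{(j+1)}$ has an eigenvalue within $2^{1-j}\alpha$ of $\lambda$. Repeating this step gives a convergent sequence of eigenvalues of the matrices $\m H^{(l)}$, $l>j$. Their Ritz residuals are at most $\alpha\varepsilon_l$, so the limit lies in $\sigma(\A)$. Hence all eigenvalues of $\m N_j$ are within $C2^{-j}$ of $K$. Since $|t-3/2|=|t|/2$ on $K$, we obtain, for large $j$,
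\begin{equation}\label{c1}
|\det(\m N_j-\tfrac32\I)|\le C2^{-j}|\det\m N_j|.
\end{equation}

The operator $\A-\frac32\I$ is bounded below by some $c>0$. The block triangular modification of $\m H^{(j)}-\frac32\I$ is therefore bounded below by $c-\alpha\varepsilon_j-\alpha\varepsilon_{j-1}$. Its inverse has $(\m N_j-\frac32\I)^{-1}$ as a diagonal block, so this block has norm at most $2/c$ for large $j$. Cramer's rule for its lower left entry gives
\begin{equation}\label{c2}
\prod_{k\in J_j,\ k<n_j}s_kr_{kk}\le\frac2c\,|\det(\m N_j-\tfrac32\I)|.
\end{equation}

Finally, $\m N_j$ differs from $\m Q[J_j,J_j]\,\m R[J_j,J_j]$ by a matrix of norm at most $\alpha\varepsilon_{j-1}$. Therefore
\begin{equation}\label{c3}
|\det\m N_j|\le\big(1+\alpha\varepsilon_{j-1}\|\A^{-1}\|\big)^j\prod_{k\in J_j}r_{kk}\le C\prod_{k\in J_j,\ k<n_j}r_{kk}.
\end{equation}
Combining \eqref{c1}--\eqref{c3} gives $(1+j^{-1/2})^{j-1}\le C$ for all large $j$, a contradiction.
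\end{proof}

We finish by returning to matrices. By \cite{GPS}, every finite piece of a curve is attained by a matrix with eigenvalues in $K$. The next result tells when this can be done with bounds on the pseudospectra that are independent of the order.

\begin{corollary}\label{matrices}
Suppose that $\C\setminus K$ is connected or that $K$ surrounds the origin. A curve $f$ satisfies $\beta(f)\le\gamma(K)$ if and only if there are pairs $\{\A_n,\bb_n\}$ of order $n=1,2,\ldots$, with eigenvalues in $K$ and residual norms $f_0,\ldots,f_{n-1},0$, such that
\begin{equation}\label{uniform}
\sup_n\ \max_{w\in E}\|(w\I-\A_n)^{-1}\|<\infty\qquad\text{for every compact }E\subset\C\setminus K.
\end{equation}
\end{corollary}
\begin{proof}
Suppose that the pairs exist. Let $p\in\Pp_m$ with $p(0)=1$, and let $\eta>0$. The Cauchy integral over a contour close to $K$ gives $\|p(\A_n)^l\|\le C(\max_K|p|+\eta)^l$, with $C$ independent of $n$ and $l$. Using \eqref{window} for $\A_n$ with $n>k+lm$, we get $\beta(f)^m\le\max_K|p|+\eta$. Hence $\beta(f)\le\gamma(K)$.

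Conversely, let $\beta(f)\le\gamma(K)$. If $\C\setminus K$ is connected, take the admissible sequence used for Theorem \ref{main}. Repeat the construction of Theorem \ref{nested} with $f_n$ replaced by $0$ and with the leading $n\times n$ section of $\m B$. The step $n$ is then one of the $k_j$, and the bounds on $\m Y$ and $\m Y^{-1}$ are unchanged. Since $\m B$ is triangular, the resolvent of its section is a section of its resolvent. This gives \eqref{uniform}.

If $K$ surrounds the origin, apply Steps 1--3 in the proof of Theorem \ref{main} to $f_0,\ldots,f_{n-1},0$. Then $\omega_n(\m T)\bb=0$, and by \eqref{twosided} the Krylov space has dimension exactly $n$. The restriction of $\m T$ to it has eigenvalues $z_1,\ldots,z_n\in K$, and its resolvent is a restriction of the resolvent of $\m T$. Apply Proposition \ref{renorm} to this restriction. Both $\m T$ and the constants in \eqref{twosided} depend only on $K$, so \eqref{uniform} follows.
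\end{proof}

\end{document}
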